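\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Asymptotic Normality for Ratio-based\\ Conditional Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Contrast regression estimates a log-linear ratio of expected potential outcomes from observational data, with nuisance functions fitted by machine learning. Yadlowsky, Pellegrini, Lionetto, Braune and Tian derived its asymptotic normality from a general theorem on nonlinear orthogonal scores. We give a self-contained proof of about one page, whose only probabilistic tools are Markov's inequality and the classical limit theorems. The estimating function can be written both as a product of two residuals and as a logistic regression score with signed weights. The first form removes the nuisance estimation error at the true parameter. The second reduces the estimating equation to a linear system that can be inverted without first proving consistency. The same argument shows that the sandwich variance estimator is consistent, and it needs only second moments and a product rate for the nuisance errors.
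\end{abstract}

\section{Introduction}

When the outcome counts clinical events, a patient's benefit from treatment is often reported on a relative scale. With potential outcomes $Y^{(0)},Y^{(1)}$ and baseline covariates $Z$, the ratio-based conditional average treatment effect (CATE) is
\[
D(z)=\frac{\mu_1(z)}{\mu_0(z)},\qquad \mu_r(z)=\E(Y^{(r)}\mid Z=z).
\]
Yadlowsky et al.\ \cite{Y} study the model $D(z)=\exp(\delta_0^\top\widetilde z)$, where $\widetilde z=(1,z^\top)^\top$. They leave unspecified both $\mu_0$ and the propensity score $\pi_1(z)=P(R=1\mid Z=z)$ of the treatment indicator $R$. Their main theorem says that the cross-fitted contrast regression estimator of $\delta_0$ is asymptotically normal, and that a sandwich formula estimates its variance.

This paper gives an elementary proof of that theorem. The estimator, the variance formula and the conclusions are unchanged, and the moment and rate assumptions are weaker.

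\subsection{A motivating example}

Suppose that the observed outcome $Y$ records whether a patient relapsed, and that there is no unmeasured confounding. By Bayes' rule, the odds of treatment among relapsing patients with covariates $z$ are $D(z)\pi_1(z)/\{1-\pi_1(z)\}$. One can therefore estimate $\delta_0$ by a logistic regression of $R$ on $Z$ among these patients, with the logit of the propensity score as an offset. If $p$ is the fitted probability, the score is $\Zt(RY-pY)$.

Contrast regression turns out to have the score $\Zt(RY-pW)$. The weight $W$ does not involve the regression parameter, and at the true propensity score it has the same conditional mean as $Y$. It can be negative, so the sample criterion need not be concave. The analysis comes down to three questions:
\begin{enumerate}
\item Does estimating the nuisance functions disturb the score at $\delta_0$?
\item Is the sample information matrix close to its population version throughout the parameter set?
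\item Does this suffice to locate every root in that set?
\end{enumerate}
The three steps of the proof answer them in turn.

\subsection{Related Approaches}

The proof in \cite{Y} checks ten conditions of Theorem 3.3 of Chernozhukov et al.\ \cite{DML}. They include an identification inequality, a uniform entropy bound, and a bound on second Gateaux derivatives over a shrinking neighborhood of $(\delta_0,\mu_0,\pi_1)$. The cited theorem in turn rests on a maximal inequality for empirical processes. Two facts that we use, the product form of the bias and the positive definiteness of the population Jacobian, already occur among those checks. We rederive them and show that, with an elementary Lipschitz bound, they suffice. We also prove the consistency of the variance estimator, which is stated in \cite{Y} but not treated in its appendix.

We know of no other proof written for this estimator. The closest general alternatives are the normality theorem for debiased GMM in \cite{LR} and Lemma 3 of \cite{KBW}. Both take consistency of the estimator as an input, and the latter also assumes a Donsker condition. Here a single inequality gives consistency and the $\sqrt n$ rate together.

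The individual devices are not new. Conditioning on the training folds is the usual cross-fitting argument; see \cite{DML,LR} and \cite[Lemma 1]{K}. Finite grids and mean value expansions are classical \cite{NM}. Products of residuals come from G-estimation \cite{RMN,RR}. The logistic regression in the example is the case-only estimator \cite{VB,Dai}. Fuchs and Kreiss \cite{FK} discuss it with estimated propensity scores and outcome weights, and the same tilted probability $p$ appears in Gao and Hastie \cite{GH}. Our contribution is to write the augmented score of \cite{Y} in logistic form and to obtain the whole theorem from these devices alone.

\section{Method}

We observe independent copies $G_1,\dots,G_n$ of $G=(Y,R,Z)$, where $R\in\{0,1\}$, $Z\in\R^d$ and $Y=Y^{(R)}$. As in \cite{Y}, we assume throughout that $(Y^{(0)},Y^{(1)})$ is independent of $R$ given $Z$, and that $\mu_1(z)=\exp(\delta_0^\top\widetilde z)\mu_0(z)$. Hence
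\begin{equation}\label{model}
\E(Y\mid R,Z)=\exp(R\,\delta_0^\top\Zt)\,\mu_0(Z).
\end{equation}
We write $\eta_0(z)=(\mu_0(z),\pi_1(z))$, and use $\|\cdot\|$ for the Euclidean and operator norms.

\subsection{Two forms of the estimating function}

Let $\delta\in\R^{d+1}$, let $\eta=(\mu,\pi)\in\R\times(0,1)$ be a pair of numbers, and put $t=\delta^\top\Zt$. The estimating function of \cite{Y} is
\[
m(G;\delta,\eta)=\Zt\,\frac{(1-\pi)RY-\pi e^t(1-R)Y-\mu e^t(R-\pi)}{\pi e^t+1-\pi}.
\]
Define
\[
p=\frac{\pi e^t}{\pi e^t+1-\pi},\qquad W=Y+\frac{\mu}{\pi}(R-\pi).
\]
Then
\begin{equation}\label{forms}
m=\Zt\,\frac p\pi\,(R-\pi)(Ye^{-Rt}-\mu)=\Zt\,(RY-pW).
\end{equation}
Indeed, since $p(1-\pi)/\pi=(1-p)e^t$, all three expressions equal $\Zt(1-p)(Y-\mu e^t)$ when $R=1$, and $-\Zt p(Y-\mu)$ when $R=0$.

At $\delta=\delta_0$, equation \eqref{model} says that $\E(Ye^{-Rt}\mid R,Z)=\mu_0(Z)$. The first form therefore gives
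\begin{equation}\label{bias}
\E\{m(G;\delta_0,\eta)\mid Z\}=\Zt\,\frac p\pi\,\{\pi_1(Z)-\pi\}\{\mu_0(Z)-\mu\},
\end{equation}
and this remains true when $\eta$ is a function of $Z$. In the second form only $p$ depends on $\delta$, and $R-\pi_1(Z)$ has conditional mean zero. Thus
\begin{equation}\label{slope}
-\frac{\partial m}{\partial\delta^\top}=\Zt\Zt^\top p(1-p)W,
\qquad\text{and}\qquad
\E(W\mid Z)=\E(Y\mid Z)\ \text{ when }\eta=\eta_0(Z).
\end{equation}

\subsection{Training}

Fix $K\ge2$ and split $\{1,\dots,n\}$ into folds $\mathcal I_1,\dots,\mathcal I_K$, independently of the data. Let $\wh\eta^{(-k)}=(\wh\mu_0^{(-k)},\wh\pi_1^{(-k)})$ be fitted on the observations outside $\mathcal I_k$, and set $\wh\eta_i=\wh\eta^{(-k)}(Z_i)$ for $i\in\mathcal I_k$. The cross-fitted score and the two matrices of \cite{Y} are, in this notation,
\[
S_n(\delta)=\frac1n\sum_{i=1}^n m(G_i;\delta,\wh\eta_i),\qquad
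\wh A(\delta)=-\frac{\partial S_n(\delta)}{\partial\delta^\top},\qquad
\wh B(\delta)=\frac1n\sum_{i=1}^n (mm^\top)(G_i;\delta,\wh\eta_i).
\]
Their population counterparts, evaluated at $\eta=\eta_0(Z)$, are
\[
A(\delta)=\E\{\Zt\Zt^\top p(1-p)W\},\qquad B(\delta)=\E(mm^\top).
\]
We abbreviate $A_0=A(\delta_0)$ and $B_0=B(\delta_0)$.

\begin{assume}\label{a1}
(a) $Z$ is bounded and $\E(\Zt\Zt^\top)$ is positive definite.
(b) For some $\epsilon>0$, the function $\eta_0$ takes values in $H=[\epsilon,1/\epsilon]\times[\epsilon,1-\epsilon]$.
(c) $\mathrm{var}(Y^{(r)}\mid Z)$ is bounded for $r=0,1$.
(d) The parameter set $\Omega$ is compact and contains $\delta_0$ in its interior.
\end{assume}

\begin{assume}\label{a2}
For each $k$: (a) $\wh\eta^{(-k)}$ takes values in $H$ for all large $n$; (b) the $L_2(P)$ errors $a_k=\|\wh\mu_0^{(-k)}-\mu_0\|_{P,2}$ and $b_k=\|\wh\pi_1^{(-k)}-\pi_1\|_{P,2}$ satisfy
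\[
a_k+b_k=o_P(1),\qquad a_kb_k=o_P(n^{-1/2}).
\]
\end{assume}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and that with probability tending to one the estimator $\wh\delta$ is a root of $S_n$ in $\Omega$. Then $A_0$ is positive definite,
\[
\sqrt n(\wh\delta-\delta_0)\xrightarrow{d}N(0,A_0^{-1}B_0A_0^{-1}),
\qquad
\wh A(\wh\delta)^{-1}\wh B(\wh\delta)\wh A(\wh\delta)^{-1}\xrightarrow{P}A_0^{-1}B_0A_0^{-1}.
\]
\end{theorem}

The proof is in the Appendix.

\begin{remark}
Theorem \ref{main} contains Theorem 1 of \cite{Y}. That result assumes $a_k+b_k=o_P(n^{-1/4})$, which implies Assumption \ref{a2}(b). It also assumes a conditional moment of order $q>2$ and a positive lower bound on the conditional variances, and our proof uses neither. Under that lower bound the limit is nondegenerate, because $B_0=\E\{\Zt\Zt^\top(R-p)^2\,\mathrm{var}(Y\mid R,Z)\}$.
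\end{remark}

\begin{remark}
The rank condition is printed for $\E(ZZ^\top)$ in Assumption 1(a) of \cite{Y}, but the identification argument and the proof there use it for $\Zt$. It has to be read that way: if $u^\top\Zt=0$ almost surely for some $u\neq0$, then $\wh A(\delta)u=0$ and the sandwich formula is undefined.
\end{remark}

\begin{remark}
As in \cite{Y}, the parameter ranges over $\Omega$. Section S1 of the Supplementary Materials shows in addition that, with probability tending to one, $S_n$ has exactly one root in $\R^{d+1}$ and this root lies in $\Omega$. So the estimator exists, and the theorem also covers an unrestricted search for a root.
\end{remark}

\subsection{Validation}

The second theorem of \cite{Y} concerns the curve used to validate a CATE score,
\[
AD(c)=\frac{\E\{Y^{(1)}\mid D(Z)\ge c\}}{\E\{Y^{(0)}\mid D(Z)\ge c\}}.
\]
It does not need the log-linear model. We include it for completeness and prove it in Section S2.

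\begin{theorem}[\cite{Y}]\label{val}
Suppose that the potential outcomes are nonnegative and integrable, and that $0<D(Z)<\infty$ almost surely. On the set of $c$ with $P\{D(Z)\ge c\}>0$, the function $AD$ is nondecreasing and $AD(c)\ge c$.
\end{theorem}

\section{Discussion}

The proof is short because it never needs precision and uniformity at the same time. An error of order $o_P(n^{-1/2})$ is required only at the single point $\delta_0$, where a mean and a variance suffice. Uniformity in $\delta$ is required only with error $o_P(1)$, where a finite grid suffices. The logistic form links the two, since the population information is positive definite along the entire segment from $\delta_0$ to any root. Like Theorem 1 of \cite{Y}, the result concerns a fixed distribution, dimension and number of folds.

\begin{thebibliography}{99}
\bibitem{DML} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.
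\bibitem{LR} V. Chernozhukov, J. C. Escanciano, H. Ichimura, W. K. Newey, and J. M. Robins. Locally robust semiparametric estimation. \emph{Econometrica}, 90:1501--1535, 2022.
\bibitem{Dai} J. Y. Dai, C. J. Liang, M. LeBlanc, R. L. Prentice, and H. Janes. Case-only approach to identifying markers predicting treatment effects on the relative risk scale. \emph{Biometrics}, 74:753--763, 2018.
\bibitem{FK} M. Fuchs and D. Kreiss. Beyond differences: estimating and tuning ratio-based treatment effects. arXiv:2605.26288, 2026.
\bibitem{GH} Z. Gao and T. Hastie. Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277, 2021.
\bibitem{K} E. H. Kennedy. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.
\bibitem{KBW} E. H. Kennedy, S. Balakrishnan, and L. Wasserman. Semiparametric counterfactual density estimation. arXiv:2102.12034, 2021.
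\bibitem{NM} W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume 4, pages 2111--2245. Elsevier, 1994.
\bibitem{RMN} J. M. Robins, S. D. Mark, and W. K. Newey. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics}, 48:479--495, 1992.
\bibitem{RR} J. M. Robins and A. Rotnitzky. Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statistica Sinica}, 11:920--936, 2001.
\bibitem{VB} E. Vittinghoff and D. C. Bauer. Case-only analysis of treatment--covariate interactions in clinical trials. \emph{Biometrics}, 62:769--776, 2006.
\bibitem{Y} S. Yadlowsky, F. Pellegrini, F. Lionetto, S. Braune, and L. Tian. Estimation and validation of ratio-based conditional average treatment effects using observational data. \emph{Journal of the American Statistical Association}, 116:335--352, 2021. arXiv:1912.06977.
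\end{thebibliography}

\appendix
\section{Appendix: Proof of Theorem \ref{main}}

\begin{proof}
Throughout, $C$ is a finite constant that does not depend on $n$ and may change from line to line. Put $L=1+Y^2$, so that $\E(L\mid Z)\le C$ by \eqref{model} and Assumption \ref{a1}. Let $\Theta\supset\Omega$ be a closed ball.

Let $f$ be any of $m$, $\partial m/\partial\delta^\top$ and $mm^\top$. For each value of $R$, it is a polynomial in $Y$ of degree at most two, with coefficients smooth in $(Z,\delta,\eta)$. Since $Z$ is bounded and $\Theta\times H$ is compact and convex, on this set we have
\begin{equation}\label{lip}
\|f(G;\theta,\eta)\|\le CL,\qquad
\|f(G;\theta,\eta)-f(G;\theta',\eta')\|\le CL\,(\|\theta-\theta'\|+\|\eta-\eta'\|).
\end{equation}
For $f=m$, which has degree one, $L$ can be replaced by $\sqrt L$.

\medskip\noindent
\emph{Step 1: removing the nuisance estimates.} Write $\eta_i=\eta_0(Z_i)$ and
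\[
U_k=\frac1{\sqrt n}\sum_{i\in\mathcal I_k}\{m(G_i;\delta_0,\wh\eta_i)-m(G_i;\delta_0,\eta_i)\},\qquad
V_k=\frac1n\sum_{i\in\mathcal I_k}L_i\|\wh\eta_i-\eta_i\|.
\]
Let $\E_k$ denote expectation given the folds and $\wh\eta^{(-k)}$. Under this conditioning, the observations in $\mathcal I_k$ remain independent copies of $G$. Each summand of $U_k$ has a mean of norm at most $Ca_kb_k$, by \eqref{bias} and Cauchy--Schwarz. Its second moment is at most $C(a_k^2+b_k^2)$, by \eqref{lip} with $\sqrt L$. Hence
\[
\E_k\|U_k\|^2\le C(na_k^2b_k^2+a_k^2+b_k^2)=o_P(1),\qquad
\E_kV_k\le C(a_k+b_k)=o_P(1).
\]
For $\xi\ge0$ and $x>0$, Markov's inequality gives $P(\xi>x)\le\E\min(1,\E_k\xi/x)$. So $U_k$ and $V_k$ are $o_P(1)$ by bounded convergence. The vectors $m(G_i;\delta_0,\eta_i)$ have mean zero by \eqref{bias}, and the central limit theorem gives
\begin{equation}\label{clt}
\sqrt n\,S_n(\delta_0)=\frac1{\sqrt n}\sum_{i=1}^n m(G_i;\delta_0,\eta_i)+\sum_{k=1}^KU_k\xrightarrow{d}N(0,B_0).
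\end{equation}

\medskip\noindent
\emph{Step 2: a finite grid.} If $f$ satisfies \eqref{lip} for $\theta$ in any bounded set, then
\begin{equation}\label{ulln}
\sup_\theta\Big\|\frac1n\sum_{i=1}^n f(G_i;\theta,\wh\eta_i)-\E f(G;\theta,\eta_0(Z))\Big\|=o_P(1).
\end{equation}
To see this, fix $\gamma>0$ and a finite $\gamma$-net of the set. Replacing each $\wh\eta_i$ by $\eta_i$ changes the difference by at most $C\sum_kV_k$. Moving $\theta$ to the nearest net point changes it by at most $C\gamma(n^{-1}\sum_iL_i+\E L)$. At the finitely many net points, the law of large numbers applies. The supremum is thus at most $C\gamma+o_P(1)$, with $C$ independent of $\gamma$, which proves \eqref{ulln}. In particular, $\wh A$ and $\wh B$ converge in probability, uniformly on $\Theta$, to the Lipschitz functions $A$ and $B$.

\medskip\noindent
\emph{Step 3: solving the equation.} By \eqref{slope},
\[
A(\delta)=\E\{\Zt\Zt^\top p(1-p)\,\E(Y\mid Z)\}.
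\]
Here $\E(Y\mid Z)\ge\{1-\pi_1(Z)\}\mu_0(Z)\ge\epsilon^2$, and $p(1-p)$ is bounded away from zero for $\delta\in\Theta$. So $A(\delta)\succeq2\lambda I$ on $\Theta$ for some $\lambda>0$. By Step 2, with probability tending to one,
\begin{equation}\label{pd}
\wh A(\delta)\succeq\lambda I\quad\text{for all }\delta\in\Theta.
\end{equation}
Work on the event that \eqref{pd} holds and $\wh\delta$ is a root in $\Omega$. The fundamental theorem of calculus gives
\[
S_n(\delta_0)=M_n(\wh\delta-\delta_0),\qquad
M_n=\int_0^1\wh A\{\delta_0+u(\wh\delta-\delta_0)\}\,du\succeq\lambda I.
\]
Therefore $\|\wh\delta-\delta_0\|\le\|S_n(\delta_0)\|/\lambda=O_P(n^{-1/2})$. By Step 2 again, $M_n$ and $\wh A(\wh\delta)$ converge in probability to $A_0$, and $\wh B(\wh\delta)$ to $B_0$. This proves that the sandwich estimator is consistent. Finally, \eqref{clt} and Slutsky's lemma give
\[
\sqrt n(\wh\delta-\delta_0)=M_n^{-1}\sqrt n\,S_n(\delta_0)\xrightarrow{d}N(0,A_0^{-1}B_0A_0^{-1}).\qedhere
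\]
\end{proof}

\section*{Supplementary Materials}

Neither section below is used in the proof of Theorem \ref{main}.

\subsection*{S1\quad Existence and Uniqueness of the Root}

\begin{proposition}
Under Assumptions \ref{a1} and \ref{a2}, with probability tending to one, $S_n$ has exactly one root in $\R^{d+1}$, and this root lies in $\Omega$.
\end{proposition}

\begin{proof}
By \eqref{forms}, $S_n$ is the gradient of the cross-fitted average $\ell_n(\delta)$ of $RYt-W\log(\pi e^t+1-\pi)$. Choose $\rho>0$ so that $\Omega$ contains the closed ball of radius $\rho$ about $\delta_0$. On the event \eqref{pd}, $\ell_n$ is strictly concave on $\Theta$, and
\[
\ell_n(\delta)-\ell_n(\delta_0)\le\rho\|S_n(\delta_0)\|-\lambda\rho^2/2\qquad\text{when }\|\delta-\delta_0\|=\rho.
\]
By \eqref{clt}, the right side is negative with probability tending to one. The maximizer of $\ell_n$ over the ball is then interior. It is a root of $S_n$, and the only one in $\Theta$.

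It remains to exclude roots outside the ball. Write any $\delta\in\R^{d+1}$ as $\delta_0+v/\tau$, where $\|v\|<1$ and $\tau=1-\|v\|$. Let $\Lambda(x)=1/(1+e^{-x})$, $s=v^\top\Zt$ and $\alpha=\delta_0^\top\Zt+\log\{\pi/(1-\pi)\}$, and define
\[
f(G;v,\eta)=v^\top m(G;\delta,\eta)=sRY-W\,s\Lambda(\alpha+s/\tau).
\]
With $y=s/\tau$, the partial derivatives of $s\Lambda(\alpha+s/\tau)$ in $s$, $\tau$ and $\alpha$ are
\[
\Lambda(\alpha+y)+y\Lambda'(\alpha+y),\qquad -y^2\Lambda'(\alpha+y),\qquad s\Lambda'(\alpha+y).
\]
They are bounded, because $s$ and $\alpha$ are bounded and $0<\Lambda'(x)\le e^{-|x|}$. Since $(s,\tau,\alpha)$ is Lipschitz in $(v,\eta)$, the function $f$ satisfies \eqref{lip}, and hence \eqref{ulln}, for $v$ in the open unit ball.

At $\eta=\eta_0(Z)$ we have $\E(RY\mid Z)=\Lambda(\alpha)\E(Y\mid Z)$ by \eqref{model}. Together with \eqref{slope}, this gives
\begin{align*}
-\E f(G;v,\eta_0(Z))&=\E\big[\E(Y\mid Z)\,s\{\Lambda(\alpha+s/\tau)-\Lambda(\alpha)\}\big]\\
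&\ge\epsilon^2\,\E\big[s\{\Lambda(\alpha+s)-\Lambda(\alpha)\}\big]\ \ge\ \kappa\|v\|^2
\end{align*}
for some $\kappa>0$. The first inequality holds because $\Lambda$ is increasing and $\tau\le1$. The second holds because $\Lambda'$ is bounded away from zero on bounded sets and $\E(\Zt\Zt^\top)$ is positive definite.

At a root with $\|\delta-\delta_0\|>\rho$, the cross-fitted average of $f$ vanishes and $\|v\|>\rho/(1+\rho)$. The supremum in \eqref{ulln} would then exceed $\kappa\rho^2/(1+\rho)^2$, and the probability of this tends to zero.
\end{proof}

\subsection*{S2\quad Proof of Theorem \ref{val}}

This is the argument of \cite{Y}, written as a change of measure. Define a probability measure by $dQ=\mu_0(Z)\,dP/\E\mu_0(Z)$. Since $\mu_1=D\mu_0$,
\[
AD(c)=\E_Q\{D(Z)\mid D(Z)\ge c\}\ge c.
\]
For $c'<c$, the number $AD(c')$ is a weighted average of $AD(c)$ and of values of $D(Z)$ in $[c',c)$. Those values are less than $c\le AD(c)$, so $AD(c')\le AD(c)$. \qed

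\end{document}
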